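# Tight Approximation for Budgeted Group-Level Influence Maximization on Acyclic Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Group-level influence maximization asks for seed groups of bounded total cost that infect as many individuals as possible. Yan et al. introduced the problem and stated a ratio of $1-1/\sqrt e\approx0.393$ for their algorithm GLIMB. When the seeds have different initial infection ratios, however, the spread need not be monotone or submodular. The known $(1-1/e)$-approximations then do not apply, and GLIMB can be arbitrarily bad. In this paper, we determine the approximability of the problem on acyclic influence graphs in terms of a parameter $\nu\in(0,1]$, which measures how close the optimal seeds are to full strength. Write $\nu=1-(1-\beta)e^{-\beta}$ with $\beta\in(0,1]$. For every fixed $\varepsilon>0$, we give a randomized polynomial-time algorithm with expected ratio $(e^\beta-1)/(e^\beta-1+\beta)-\varepsilon$. The leading term exceeds $1/2$ on every instance and equals $1-1/e$ when the spread is monotone. Unless NP = RP, it is optimal for every $\nu$.

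## 1 Introduction

Influence maximization seeks a small set of seeds from which an infection spreads widely [10]. Yan et al. [19] posed this problem for groups, such as the residents of a district, each with its own seeding cost. A seeded group is infected at a prescribed initial ratio, and every other group receives its ratio from the groups that influence it. Their main result (Theorem 5 of [19]) states that the greedy algorithm GLIMB has ratio $1-1/\sqrt e$.

That analysis treats the spread as monotone and submodular. For such functions, the optimal ratio $1-1/e$ has long been known [7,16]. In the model of [19], however, a weak seed also blocks the stronger influence arriving from upstream. The spread is monotone only when no group can receive more than its initial ratio (Corollary 1). Without this condition, GLIMB has no positive ratio (Sect. 4). The best general guarantee that we can obtain from earlier work is $1/2-\varepsilon$, through Udwani's submodular order functions [17].

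In this paper, we go beyond $1/2$ and find the exact limit. We assume throughout that the influence graph is acyclic. This is how we read the acyclic propagation assumed in [19], and it makes the recursion defining the spread well defined.

Call the largest ratio that a group can attain its *ceiling*. The *efficiency* $\nu$ of an instance is the optimal spread divided by the spread that the same seeds would have if they were infected at their ceilings. Define

$$
\Gamma(\nu)=\frac{1-e^{-\beta}}{\nu}=\frac{e^\beta-1}{e^\beta-1+\beta},\qquad\text{where }\ \nu=1-(1-\beta)e^{-\beta},\ \ \beta\in(0,1]. \tag{1}
$$

We prove two matching results for every fixed $\varepsilon>0$.

1. A randomized polynomial-time algorithm, CLIMB (**C**ei**L**ing-based **I**nfluence **M**aximization with **B**udget constraint), has expected ratio $\Gamma(\nu)-\varepsilon$. It does not need to know $\nu$ (Theorem 3).
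2. For every $\nu_0\in(0,1]$, no such algorithm has ratio $\Gamma(\nu_0)+\varepsilon$ on the instances with $\nu\ge\nu_0$, unless NP = RP (Theorem 4).

The efficiency is at least the smallest positive initial ratio divided by the largest. Some values of $\Gamma$, rounded down, are as follows.

| $\nu$ | $\to0$ | 0.25 | 0.5 | 0.75 | 0.9 | 1 |
|---|---|---|---|---|---|---|
| $\Gamma(\nu)$ | 0.5 | 0.517 | 0.540 | 0.572 | 0.602 | 0.632 |

The main idea is to replace the seeds of a set $S$ by *soft seeds*, which never lower the influence passing through them, with strengths that reproduce the best spread attainable within $S$. This gives a coverage function that depends on $S$. Each strength depends only on earlier groups, so a martingale argument controls this dependence when $S$ is random.

Sect. 2 discusses earlier work, and Sect. 3 develops the properties of the model. Sect. 4 presents CLIMB, Sect. 5 proves the hardness result, and Sect. 6 concludes.

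## 2 Related Work

Three lines of work are relevant, namely (1) budgeted submodular maximization, (2) maximization with blocking effects, and (3) hardness of coverage problems.

*Budgeted submodular maximization* assumes a monotone submodular objective. Sviridenko [16] attained $1-1/e$. Faster algorithms with the same or nearly the same ratio followed [6,8], and Jiang et al. [9] attain $1-1/e$ with quadratically many queries. The better of density greedy and the best singleton has ratio about $0.42944$ [2]. These results cover the monotone instances of our problem, for which we show that $1-1/e$ cannot be improved. Our handling of expensive groups follows the enumeration and rounding scheme of Kulik et al. [11].

*Maximization with blocking effects* has been studied in assortment optimization. Linearizing the model of [19] gives an acyclic Markov chain choice model. For Markov chain choice under a budget, Désir et al. [5] obtained $1/3-\varepsilon$ and Udwani [17] obtained $1/2-\varepsilon$. Zhang et al. [20] obtain a factor $1/2$ for independent sampling followed by pruning. We take the monotone closure of Sect. 3.1 from [17]. One can check that a topological order is a submodular order for this closure, so we regard $1/2-\varepsilon$ as known for our problem. The sandwich method [12] gives $(1-1/e)\rho$, with $\rho\le\nu$ as in Lemma 2. For $\nu<1$, the ratio $\Gamma(\nu)$ is strictly larger than both.

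Our algorithm uses online gradient ascent [21]. The reduction of a non-concave problem to linear regret follows the upper-linearization approach of Pedramfar and Aggarwal [14]; the inequality that permits it here (Theorem 2) is our contribution. A parameter defined relative to the optimum also appears in Vondrák's work on curvature [18].

*Hardness of coverage problems* goes back to Feige [7], whose partition systems we use. We combine them with random subsets of labels and with tuples of vertices, the latter as in the fortification of projection games [3,13]. The bound of $1/2$ in [17] concerns value oracles, whereas ours concerns explicit influence graphs and every value of $\nu$.

## 3 Group-Level Influence Propagation Model

We identify the groups $M_1,\dots,M_m$ with $\mathbf M=\{1,\dots,m\}$, numbered so that every edge $(k,j)\in\mathbf E$ has $k<j$. We then call $k$ a parent of $j$. Group $j$ has size $|M_j|\ge1$, cost $0<c_j\le b$ and initial ratio $a_j\in[0,1]$ (written $\theta_j^0$ in [19]). The probabilities $p_{kj}$ on the edges entering $j$, if there are any, sum to 1. Let

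$$
\phi_j(x)=1-\prod_{k:(k,j)\in\mathbf E}(1-p_{kj}x_k).
$$

The infection ratios and the spread of a seed set $S$, given by Eqs. (2) and (3) of [19], are

$$
\theta_j(S)=\begin{cases}a_j,&j\in S,\\ \phi_j(\theta(S)),&j\notin S,\end{cases}
\qquad \sigma(S)=\sum_j|M_j|\,\theta_j(S). \tag{2}
$$

A set $S$ is feasible if $c(S)=\sum_{j\in S}c_j\le b$. We write OPT for the largest feasible spread and assume $\mathrm{OPT}>0$. All inductions over groups follow the order $1,\dots,m$ and use that $\phi_j$ is nondecreasing. Table 1 lists the main symbols.

**Table 1.** Notations

| Symbol | Description | Symbol | Description |
|---|---|---|---|
| $\sigma^+(S)$ | Spread of $S$ after pruning | $I_j(S)$ | Inflow of $j$ after pruning |
| $\kappa_j$ | Ceiling of $j$ | $\hat\sigma(S)$ | Spread with seeds at their ceilings |
| $F(r)$ | Spread of soft seeds with strengths $r$ | $q_j(S)$ | Strength of $j$ matched to $S$ |
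| $f_S$ | Coverage function matched to $S$ | $\ell_j(S)$ | Marginal value of $j$ under $f_S$ |

### 3.1 Measuring the Effect of Weak Seeds

The function $\sigma$ need not be monotone or submodular. On the path $1\to2\to3$ with $a=(1,\frac12,1)$, adding group 2 to $\{1\}$ lowers the spread. Moreover, group 3 adds nothing to $\{1\}$ but adds a positive amount to $\{1,2\}$.

**Pruning.** To discard harmful seeds, define

$$
I_j(S)=\phi_j(g(S)),\qquad g_j(S)=\max\{a_j\mathbf 1[j\in S],\ I_j(S)\},\qquad \sigma^+(S)=\sum_j|M_j|\,g_j(S),
$$

and let $\mathrm{Prune}(S)=\{j\in S:a_j>I_j(S)\}$. Both $g_j$ and $I_j$ are nondecreasing in $S$, and $I_j(S)$ depends only on $S\cap\{1,\dots,j-1\}$.

**Lemma 1.** *For every $S$, we have $\sigma(S)\le\sigma^+(S)=\sigma(\mathrm{Prune}(S))$. In particular, $\sigma^+(S)\le\mathrm{OPT}$ if $S$ is feasible.*

*Proof.* Induction gives $\theta(S)\le g(S)$. Also, $g_j(S)$ equals $a_j$ on $\mathrm{Prune}(S)$ and $\phi_j(g(S))$ elsewhere, which is recursion (2) for $\mathrm{Prune}(S)$. ∎

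The closure $\sigma^+$ is monotone but still need not be submodular. Let group 3 have parents 1 and 2 with equal probabilities, and let $a=(1,1,\frac12)$. Then group 2 adds $|M_2|$ to $\{3\}$, but adds $|M_2|+|M_3|/4$ to $\{1,3\}$.

**Ceilings.** The ceiling of $j$ is $\kappa_j=g_j(\mathbf M)=\max\{a_j,\phi_j(\kappa)\}$. A soft seed of strength $r_j$ closes a fraction $r_j$ of the gap between its inflow and its ceiling. For $r\in[0,1]^m$, put

$$
z_j(r)=(1-r_j)\,\phi_j(z(r))+r_j\kappa_j,\qquad F(r)=\sum_j|M_j|\,z_j(r). \tag{3}
$$

By induction, $z(r)\le\kappa$ and $z(r)$ is nondecreasing in $r$. Let $\hat\sigma(S)=F(\mathbf 1_S)$. This function is monotone, and $\sigma\le\hat\sigma$ because $a\le\kappa$.

**Efficiency.** The efficiency of the instance is

$$
\nu=\max\{\sigma(O)/\hat\sigma(O):O\text{ is an optimal feasible set}\}\in(0,1].
$$

**Lemma 2.** *Let $\rho=\min\{a_j/\kappa_j:a_j>0\}$, and let $a_{\min}$ and $a_{\max}$ be the smallest and largest positive initial ratios. Then $\nu\ge\rho\ge a_{\min}/a_{\max}$.*

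*Proof.* By Lemma 1, some optimal $O$ has $a_j>0$ for all $j\in O$. The map $t\mapsto\phi_j(tx)$ is concave on $[0,1]$ and vanishes at 0, so $\phi_j(\rho x)\ge\rho\phi_j(x)$. Induction gives $\theta(O)\ge\rho z(\mathbf 1_O)$, and hence $\nu\ge\rho$. Finally, $\phi_j(x)\le\sum_kp_{kj}x_k\le\max_kx_k$ implies $\kappa_j\le a_{\max}$. ∎

In (1), we have $d\nu/d\beta=(2-\beta)e^{-\beta}\ge1/e$, so $\beta$ is determined by $\nu$. The function $1/\Gamma-1=\beta/(e^\beta-1)$ decreases from 1, with slope at least $-1/2$. Thus $\Gamma$ increases continuously from $1/2$ to $1-1/e$, and

$$
d\Gamma/d\beta\le\Gamma^2/2<(1-1/e)\,d\nu/d\beta .
$$

It follows that $\Gamma(\nu)>\max\{1/2,(1-1/e)\nu\}$ for $0<\nu<1$, as claimed in Sect. 2.

### 3.2 Modeling Influence Propagation with Soft Seeds

We first express $F$ as a coverage function, then match the strengths to a seed set, and finally prove the inequality on which the algorithm rests.

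**Coverage Representation.** The next construction adapts live edges [10] and reverse reachable sets [4].

**Theorem 1.** *There are a finite measure space $(\Omega,\mu)$ and functions $\tau_j:\Omega\to[0,1)\cup\{\infty\}$ with the following properties. Put $A(r)=\bigcup_j\{\tau_j<r_j\}$ and $\Omega_O=A(\mathbf 1_O)$.*

*(a) $F(r)=\mu(A(r))$ for every $r$. In particular, $\hat\sigma(O)=\mu(\Omega_O)$.*

*(b) If $z_j(r)\ge a_j$ for all $j\in O$, then $\mu(A(r)\cap\Omega_O)\ge\sigma(O)$.*

*Proof.* For each group $i$, build a tree whose root has label $i$, in which every node with label $j$ has one child with label $k$ for each parent $k$ of $j$. The tree is finite by acyclicity. Make the following choices independently.

- An edge from a child with label $k$ to a node with label $j$ is *open* with probability $p_{kj}$.
- A node with label $j$ has a *spark* with probability $s_j$, where $(1-s_j)(1-\phi_j(\kappa))=1-\kappa_j$. Such an $s_j\in[0,1]$ exists because $\phi_j(\kappa)\le\kappa_j\le1$.
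- Every node has a uniform *mark* in $[0,1)$.

Say that a node *receives* a property if it has an open edge from a child with that property. Suppose that a property depends only on the subtree of a node and has probability $x_k$ at label $k$. Since the subtrees of distinct children are independent, a node with label $j$ receives it with probability $\phi_j(x)$.

A node is *lit* if it has a spark or receives the property of being lit. By induction, this has probability $\kappa_j$ at label $j$. A node is *live* if it is lit and its path to the root is open. Let $\tau_j$ be the smallest mark of a live node with label $j$, or $\infty$ if there is none. Let $\Omega$ be the disjoint union of the $m$ probability spaces, with the $i$-th weighted by $|M_i|$.

(a) Call a node with label $j$ *active* if it is lit and has mark below $r_j$, or if it receives the property of being active. Active nodes are lit. Hence a node with mark below $r_j$ is active exactly when it is lit, and any other node is active exactly when it receives activity. The mark is independent of both events, so by induction the node is active with probability $z_j(r)$. The root is active exactly when $\tau_j<r_j$ for some $j$. Summing over the roots proves (a).

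(b) Call a node with label in $O$ *good* if it is active. Call any other node good if it receives the property of being good. By the hypothesis and induction, a node with label $j$ is good with probability at least $\theta_j(O)$. If the root is good, an open path joins it to an active node with label in $O$. That node is live and the root is active, so the outcome lies in $A(r)\cap\Omega_O$. Summing over the roots proves (b). ∎

**Corollary 1.** *The function $\sigma$ is monotone if and only if $a=\kappa$. In that case it is also submodular, and $\nu=1$.*

*Proof.* If $\sigma$ is monotone, comparing $\mathbf M\setminus\{j\}$ with $\mathbf M$ gives $a_j\ge\phi_j(a)$ for every $j$. Thus $\kappa=a$ by induction. Conversely, $a=\kappa$ gives $\sigma=\hat\sigma$, which is a coverage function by Theorem 1. ∎

**Matched Strengths.** For any seed set $S$ and any group $j$, define

$$
q_j(S)=\frac{a_j-I_j(S)}{\kappa_j-I_j(S)}\quad\text{if }a_j>I_j(S),\qquad q_j(S)=0\quad\text{otherwise}.
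$$

Then $q_j(S)\in[0,1]$ depends only on $S\cap\{1,\dots,j-1\}$, and

$$
(1-q_j(S))\,I_j(S)+q_j(S)\,\kappa_j=\max\{a_j,I_j(S)\}. \tag{4}
$$

Let $q(S)|_T$ agree with $q(S)$ on $T$ and vanish elsewhere. Put

$$
f_S(T)=F(q(S)|_T),\qquad \ell_j(S)=f_S(S\cup\{j\})-f_S(S).
$$

By Theorem 1, $f_S$ is a coverage function. It is therefore monotone, submodular and subadditive, with $f_S(\emptyset)=0$.

**Lemma 3.** *For every $S$:*

*(a) $z(q(S)|_S)=g(S)$, and hence $f_S(S)=\sigma^+(S)$;*

*(b) $f_S(T)\le\sigma^+(T)$ for all $T\subseteq S$;*

*(c) $0\le\ell_j(S)\le\sigma(\{j\})$ for all $j$.*

*Proof.* Part (a) follows from (4) by induction.

For (b), let $z=z(q(S)|_T)$. We show $z_j\le g_j(T)$ by induction. The hypothesis gives $\phi_j(z)\le I_j(T)\le I_j(S)$. If $j\notin T$ or $q_j(S)=0$, then $z_j=\phi_j(z)\le g_j(T)$. Otherwise, (4) gives $z_j\le a_j\le g_j(T)$.

For (c), submodularity gives $0\le\ell_j(S)\le f_S(\{j\})$. When $j$ is the only soft seed, its ratio is $q_j(S)\kappa_j$, which is at most $a_j$ by (4). Induction gives $f_S(\{j\})\le\sigma(\{j\})$. ∎

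**The Main Inequality.** We write $S\sim y$ if $S$ contains each $j$ independently with probability $y_j$.

**Theorem 2.** *Let $y\in[0,1]^m$, $S\sim y$, $O\subseteq\mathbf M$ and $\beta,s\in[0,1]$. Then*

$$
(2-\beta)\,\mathbb E\,\sigma^+(S)\ \ge\ s\,\sigma(O)-(\beta-1+e^{-\beta})\,\hat\sigma(O)-\mathbb E\langle\ell(S),\,s\mathbf 1_O-y\rangle .
$$

*Proof.* Let $C(S)=A(q(S)|_S)$. Then $\mu(C(S))=\sigma^+(S)$ and

$$
\ell_j(S)=\mu\big(\{\tau_j<q_j(S)\}\setminus C(S)\big). \tag{5}
$$

Put $V_{\rm in}=\mathbb E\,\mu(C(S)\cap\Omega_O)$ and $V_{\rm out}=\mathbb E\,\mu(C(S)\setminus\Omega_O)$. Their sum is $\mathbb E\,\sigma^+(S)$.

We first bound the marginal values of $O$ from below. Fix $S$ and let $r=q(S)|_{S\cup O}$. Lemma 3(a) gives $z(r)\ge g(S)$, so (4) gives $z_j(r)\ge a_j$ for $j\in O$. By (5) and Theorem 1(b),

$$
\sum_{j\in O}\ell_j(S)\ge\mu(A(r)\setminus C(S))\ge\sigma(O)-\mu(C(S)\cap\Omega_O).
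$$

Since $s\le1$, it follows that

$$
\mathbb E\langle\ell(S),s\mathbf 1_O\rangle\ge s\,\sigma(O)-V_{\rm in}. \tag{6}
$$

We next bound $\mathbb E\langle\ell(S),y\rangle$ from above. Fix $\omega\in\Omega$ and define

$$
X_j=\mathbf 1[\tau_j(\omega)<q_j(S)],\qquad \Lambda=\sum_jy_jX_j,\qquad N=\mathbf 1[\omega\notin C(S)],\qquad \delta(\omega)=\mathbb E\,N .
$$

Then

$$
e^\Lambda N=\prod_{j=1}^m e^{y_jX_j}\big(1-X_j\mathbf 1[j\in S]\big).
$$

Condition on $S\cap\{1,\dots,j-1\}$. This fixes $X_j$ and the first $j-1$ factors. The $j$-th factor has conditional mean 1 if $X_j=0$, and $e^{y_j}(1-y_j)\le1$ if $X_j=1$. All factors are nonnegative, so $\mathbb E[e^\Lambda N]\le1$.

For every real $t$, we have $\Lambda\le t-1+e^{\Lambda-t}$. Hence

$$
\mathbb E[\Lambda N]\le(t-1)\,\delta(\omega)+e^{-t}.
$$

By (5), $\mathbb E\langle\ell(S),y\rangle=\int\mathbb E[\Lambda N]\,d\mu$. Use $t=\beta$ on $\Omega_O$, where $\delta$ integrates to $\hat\sigma(O)-V_{\rm in}$. Use $t=0$ on the complement, where $1-\delta$ integrates to $V_{\rm out}$. This yields

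$$
\mathbb E\langle\ell(S),y\rangle\le(\beta-1+e^{-\beta})\,\hat\sigma(O)+(1-\beta)V_{\rm in}+V_{\rm out}. \tag{7}
$$

Subtract (7) from (6), and use $(2-\beta)V_{\rm in}+V_{\rm out}\le(2-\beta)\,\mathbb E\,\sigma^+(S)$. ∎

## 4 The CLIMB Algorithm

A natural strategy is to keep adding the group with the largest gain per unit cost. GLIMB does this, reconsiders its last choice, and restarts from the best singleton if that singleton is at least as good as its result. These safeguards do not prevent blocking.

For example, take $k\ge3$ disjoint edges and budget $k+1$. Each upstream group has size 1, initial ratio 1 and cost 1. Each downstream group has size $k$, initial ratio $1/k$ and cost $1/(2k)$. The initial gains per unit cost are $k+1$ and $2k$, respectively, so GLIMB first selects all downstream groups. All groups fit in the budget, so its reconsideration affects only the last upstream group. Its spread lies between $2k-1$ and $2k$, and the best singleton, of spread $k+1$, causes no restart. The upstream groups alone have spread $k(k+1)$. The ratio is therefore at most $2/(k+1)$, and Theorem 5 of [19] does not hold for general initial ratios.

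Algorithm 1 instead maintains a distribution over seed sets and moves it in the direction $\ell(S)$.

**Algorithm 1.** The CLIMB Algorithm

**Input:** An acyclic instance; an accuracy $\varepsilon\in(0,1)$.
**Output:** A feasible set $S^*$ of seed groups.

1. Compute $\kappa$. Set $\Delta\leftarrow\max_j\sigma(\{j\})$, $R\leftarrow\lceil m/\varepsilon\rceil^2$, $\gamma\leftarrow1/(\Delta\sqrt R)$ and $S^*\leftarrow\emptyset$.
2. **for** each feasible $H$ with $|H|\le\varepsilon^{-4}$ **do**
3. &emsp; $b_H\leftarrow b-c(H)$; $\ L\leftarrow\{j\notin H:c_j\le\varepsilon^3b_H\}$; $\ y^1\leftarrow\mathbf 1_H$.
4. &emsp; $\mathcal P\leftarrow\{y:\mathbf 1_H\le y\le\mathbf 1_{H\cup L},\ \sum_{j\in L}c_jy_j\le(1-\varepsilon)b_H\}$.
5. &emsp; **for** $t=1,\dots,R$ **do**
6. &emsp;&emsp; Draw $S^t\sim y^t$.
7. &emsp;&emsp; **if** $c(S^t)\le b$ and $\sigma^+(S^t)>\sigma(S^*)$ **then** $S^*\leftarrow\mathrm{Prune}(S^t)$.
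8. &emsp;&emsp; $y^{t+1}\leftarrow$ the Euclidean projection of $y^t+\gamma\,\ell(S^t)$ onto $\mathcal P$.
9. **return** $S^*$.

The algorithm guesses the most valuable groups of an optimal set (line 2) and restricts the other choices to cheap groups (lines 3–4). In each round it samples a set, records its pruned version if this is an improvement, and updates the distribution (lines 6–8).

Computing $\ell(S)$ takes $m+1$ evaluations of (3), each in $O(m+|\mathbf E|)$ arithmetic operations. Projection onto a box with one linear constraint takes $O(m\log m)$ operations. Each guess therefore takes $O(m^3(m+|\mathbf E|)/\varepsilon^2)$ operations, and there are at most $(m+1)^{1/\varepsilon^4}$ guesses. If all costs are at most $\varepsilon^3b$, the proof below works with the single guess $H=\emptyset$.

We analyse exact arithmetic, but polynomially many bits suffice. Each $\phi_j$ is 1-Lipschitz in the maximum norm, so rounding errors in the recursions only add up. The division by $\kappa_j-I_j(S)$ is harmless, because in computing $\ell(S)$ the strength $q_j(S)$ is multiplied by $\kappa_j-\phi_j(z)\le\kappa_j-I_j(S)$.

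**Theorem 3.** *On every acyclic instance of efficiency $\nu$, CLIMB returns a feasible set with*

$$
\mathbb E\,\sigma(S^*)\ge(\Gamma(\nu)-6\varepsilon)\,\mathrm{OPT}.
$$

*Proof.* Feasibility follows from line 7. Let $O$ be an optimal set with $\sigma(O)=\nu\hat\sigma(O)$, and take $\beta$ from (1). Since $\nu-(\beta-1+e^{-\beta})=(2-\beta)(1-e^{-\beta})$, we have

$$
\mathrm{OPT}-(\beta-1+e^{-\beta})\,\hat\sigma(O)=(2-\beta)\,\Gamma(\nu)\,\mathrm{OPT}. \tag{8}
$$

(1) *The guess.* Add the groups of $O$ one at a time, and let $w_j$ be the increase of $f_O$ when $j$ is added. By Lemmas 1 and 3(a), these increases sum to OPT. Consider the guess $H=\{j\in O:w_j\ge\varepsilon^4\mathrm{OPT}\}$, which has at most $\varepsilon^{-4}$ members.

Let $O_1=H\cup(O\cap L)$. The groups of $O\setminus O_1$ each cost more than $\varepsilon^3b_H$ and together cost at most $b_H$. There are thus at most $\varepsilon^{-3}$ of them. Lemma 3(b) and the submodularity of $f_O$ give

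$$
\sigma^+(O_1)\ge f_O(O_1)\ge\sum_{j\in O_1}w_j\ge(1-\varepsilon)\,\mathrm{OPT}.
$$

Hence $O_2=\mathrm{Prune}(O_1)$ satisfies $\sigma(O_2)\ge(1-\varepsilon)\mathrm{OPT}$ and $\hat\sigma(O_2)\le\hat\sigma(O)$. The vector $y^*=\mathbf 1_H+(1-\varepsilon)\mathbf 1_{O\cap L}$ lies in $\mathcal P$ and is at least $(1-\varepsilon)\mathbf 1_{O_2}$.

(2) *The updates.* Lemma 3(c) gives $\|\ell(S)\|^2\le m\Delta^2$. Also $\Delta\le\mathrm{OPT}$, since singletons are feasible. Projection onto $\mathcal P$ does not increase the distance to $y^*$, so

$$
\|y^{t+1}-y^*\|^2\le\|y^t-y^*\|^2-2\gamma\langle\ell(S^t),y^*-y^t\rangle+\gamma^2m\Delta^2 .
$$

Summing over $t$ and using $\|y^1-y^*\|^2\le m$, we obtain

$$
\frac1R\sum_t\langle\ell(S^t),y^*-y^t\rangle\le\frac{m\Delta}{\sqrt R}\le\varepsilon\,\mathrm{OPT}. \tag{9}
$$

Apply Theorem 2, conditionally on $y^t$, to $O_2$ with $s=1-\varepsilon$, and average over $t$. Since $\ell\ge0$ and $\beta-1+e^{-\beta}\ge0$, inequality (9) gives

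$$
\frac{2-\beta}{R}\sum_t\mathbb E\,\sigma^+(S^t)\ge(1-3\varepsilon)\,\mathrm{OPT}-(\beta-1+e^{-\beta})\,\hat\sigma(O).
$$

By (8) and $2-\beta\ge1$,

$$
\frac1R\sum_t\mathbb E\,\sigma^+(S^t)\ge(\Gamma(\nu)-3\varepsilon)\,\mathrm{OPT}. \tag{10}
$$

(3) *The infeasible samples.* If $b_H=0$, every sample equals $H$ and is feasible. Otherwise, let $S\sim y$ with $y\in\mathcal P$, and put $Z=c(S\setminus H)/b_H$. Then $\mathbb EZ\le1-\varepsilon$ and $\operatorname{Var}Z\le\varepsilon^3$. The sample is infeasible exactly when $Z>1$.

In that case, pack $S\setminus H$ into parts of cost at most $b_H$, starting a new part whenever the next group does not fit. Any two consecutive parts cost more than $b_H$, so there are at most $2Z+1\le3Z$ parts. Add $H$ to the first part. All parts are feasible, so the subadditivity of $f_S$ and Lemmas 1 and 3 give $\sigma^+(S)=f_S(S)\le3Z\,\mathrm{OPT}$.

Moreover, $Z>1$ implies $Z-\mathbb EZ\ge Z-1+\varepsilon\ge\varepsilon Z$, and hence $Z\le(Z-\mathbb EZ)^2/\varepsilon^2$. Therefore

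$$
\mathbb E\big[\sigma^+(S)\mathbf 1[Z>1]\big]\le\frac{3\operatorname{Var}Z}{\varepsilon^2}\,\mathrm{OPT}\le3\varepsilon\,\mathrm{OPT}.
$$

Finally, $\sigma(S^*)\ge\frac1R\sum_t\sigma^+(S^t)\mathbf 1[c(S^t)\le b]$. Together with (10), this proves the theorem. ∎

**Corollary 2.** *On every acyclic instance, the expected ratio of CLIMB is at least $\Gamma(a_{\min}/a_{\max})-6\varepsilon$.*

*Proof.* Combine Theorem 3 with Lemma 2 and the monotonicity of $\Gamma$. ∎

## 5 Optimality of the Approximation Ratio

In this section, we first construct hard coverage instances and then embed them in influence graphs. We write $x_+=\max\{x,0\}$ and $\bar\beta=1-e^{-\beta}$.

### 5.1 Reduction Setup

We use the following consequence of the PCP theorem [1] and parallel repetition [15]; see [7] for the regular form. For every $\eta>0$, there are finite alphabets $\Sigma_U,\Sigma_V$ for which the following problem is NP-hard. The input is a biregular bipartite graph with sides $U,V$ and a map $\pi_{uv}:\Sigma_V\to\Sigma_U$ on each edge. A labeling satisfies $uv$ if $\pi_{uv}$ maps the label of $v$ to that of $u$. The task is to distinguish *yes-instances*, where some labeling satisfies all edges, from *no-instances*, where every labeling satisfies at most an $\eta$ fraction.

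**Lemma 4.** *Fix a rational $\beta\in(0,1]$ and $\xi>0$. For sufficiently small $\eta$, such an instance can be transformed in polynomial time into a set system and an integer $k$ as follows. Each element lies in at most $d=d(\beta,\xi)$ sets. The universe is partitioned into blocks, which carry a rational probability distribution with all probabilities in $(0,\xi]$. Let $\mathrm{cov}(B)$ denote the covered fraction of block $B$.*

*(a) In a yes-instance, some $k$ sets completely cover a collection of blocks of total probability $\beta$.*

*(b) In a no-instance, every choice of at most $k$ sets has $\mathbb E_B(\mathrm{cov}(B)-\bar\beta)_+\le\xi$.*

*Proof.* By taking disjoint copies, assume $|U|\ge1/\xi$. We fix integers $h\ge2$, $K$ and $D$ at the end. A *port* of $u\in U$ is a triple $o=(v,i,x)$, where $v$ is adjacent to $u$, $1\le i\le D$, and $x\in V^D$ has $x_i=v$. For $\alpha\in\Sigma_V^D$, put $\pi_o(\alpha)=\pi_{uv}(\alpha_i)$.

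The blocks are the pairs $(u,J)$ with $J\subseteq\Sigma_U$. To draw a block, choose $u$ uniformly and put each label in $J$ independently with probability $\beta$. Blocks of probability zero are omitted.

The elements of block $(u,J)$ are the tuples $(o_1,\dots,o_h,\zeta)$, where the $o_s$ are ports of $u$ and $\zeta:\Sigma_U\to\{1,\dots,h\}$. There is one set for each $(x,\alpha)\in V^D\times\Sigma_V^D$. It contains the element above if, for some $s$, the port $o_s$ has tuple $x$ and the label $l=\pi_{o_s}(\alpha)$ satisfies $l\in J$ and $\zeta(l)=s$. Put $k=|V|^D$ and $d=h|\Sigma_V|^D$.

(a) For each $x$, choose the $\alpha$ given by a satisfying labeling. All ports of $u$ then project to the label $l$ of $u$. If $l\in J$, which has probability $\beta$, every element of $(u,J)$ is covered through port $o_{\zeta(l)}$.

(b) Let $\mathcal L(x)$ be the list of all $\alpha$ such that $(x,\alpha)$ is chosen. The lists have average size at most 1, so at most a $1/K$ fraction have size above $K$. Empty these lists. A uniform port of a uniform $u$ has a uniform tuple, so this lowers $\mathbb E_B\,\mathrm{cov}(B)$ by at most $h/K$. We analyse the remaining lists.

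For a port $o=(v,i,x)$, write $\mathcal L(o)=\pi_o(\mathcal L(x))$. With $o,o'$ independent uniform ports of $u$, define

$$
P_l(u)=\Pr[l\in\mathcal L(o)],\qquad Q(u)=\sum_lP_l(u)^2=\mathbb E|\mathcal L(o)\cap\mathcal L(o')|,\qquad n(u)=\mathbb E|\mathcal L(x)| .
$$

(1) *Lists rarely agree.* Label $u$ by a uniform member of $\mathcal L(o')$. Label $v$ by $\alpha_i$, choosing uniformly an index $i$, a tuple $x$ with $x_i=v$, and $\alpha\in\mathcal L(x)$. Use arbitrary labels when a list is empty. For a uniform edge $uv$, the triple $(v,i,x)$ is a uniform port of $u$ independent of $o'$. The edge is thus satisfied with probability at least $\mathbb E_uQ(u)/K^2$. Hence $\mathbb E_uQ(u)\le K^2\eta$.

(2) *Lists are evenly spread.* For uniform $x$, let $\bar n=\mathbb E|\mathcal L(x)|\le1$ and $n_i(v)=\mathbb E[\,|\mathcal L(x)|\mid x_i=v]-\bar n$. The variables $n_i(x_i)$ are projections of $|\mathcal L(x)|$ onto mutually orthogonal subspaces, so $\sum_i\mathbb E_v\,n_i(v)^2\le K^2$. Now $n(u)-\bar n$ is the average of $n_i(v)$ over $i$ and the neighbors $v$ of $u$. Jensen's inequality and biregularity give $\mathbb E_u(n(u)-\bar n)^2\le K^2/D$.

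Let $Y(u,J)=\sum_{l\in J}P_l(u)$. For fixed $u$, its mean is at most $\beta n(u)$ and its variance is at most $Q(u)$. By Cauchy–Schwarz,

$$
\mathbb E(Y-\beta)_+\le K\sqrt\eta+K/\sqrt D .
$$

(3) *Coverage is small.* Let $\psi(t)=1-(1-1/h)^{ht}$ for $t\ge0$. This function is nonnegative, increasing, concave and 2-Lipschitz. Since $(1-1/h)^{h-1}\ge1/e$, we have $\psi(\beta)\le\bar\beta+1/h$.

Consider a uniform element of $(u,J)$. The lists $\mathcal L(o_1),\dots,\mathcal L(o_h)$ are pairwise disjoint except with probability at most $h^2Q(u)$. If they are disjoint, the element is covered with probability $\psi\big(\frac1h\sum_s|\mathcal L(o_s)\cap J|\big)$ over $\zeta$. Jensen's inequality gives $\mathrm{cov}(u,J)\le h^2Q(u)+\psi(Y(u,J))$.

For the original choice of sets, we conclude that

$$
\mathbb E_B(\mathrm{cov}(B)-\bar\beta)_+\le\frac hK+h^2K^2\eta+\frac1h+2K\sqrt\eta+\frac{2K}{\sqrt D}.
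$$

Choosing first $h$, then $K$, and then $D$ and $\eta$ makes this at most $\xi$. All parameters are constants, so the construction has polynomial size. ∎

### 5.2 Embedding into Influence Graphs

**Theorem 4.** *Fix $\nu_0\in(0,1]$ and $\varepsilon>0$. Unless NP = RP, no randomized polynomial-time algorithm has expected ratio $\Gamma(\nu_0)+\varepsilon$ on all acyclic instances with $\nu\ge\nu_0$. For $\nu_0=1$, this holds even when $\sigma$ is monotone and submodular.*

*Proof.* Write $\nu_\beta=1-(1-\beta)e^{-\beta}=\beta+(1-\beta)\bar\beta$. If $\nu_0=1$, take $\beta=1$. Otherwise, choose a rational $\beta<1$ with $\nu_\beta>\nu_0$ and $\Gamma(\nu_\beta)<\Gamma(\nu_0)+\varepsilon/4$. Apply Lemma 4 with a small constant $\xi$.

(1) *The graph.* Every group will have equal probabilities on its incoming edges. Create a *set group* for each set, with no parents, cost 1 and initial ratio 1. For each element, create a group whose parents are the sets containing it. When only set groups are seeded, this group has ratio 0 if the element is uncovered, and ratio in $[1/d,1]$ otherwise.

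To equalize the positive ratios, append $n=\lceil4d/\xi\rceil$ stages to each element group. A stage adds a copy whose only parent is the current group, and then a new current group whose parents are the old one and its copy. It transforms a ratio $t$ into $\chi(t)=t-t^2/4$. This map is increasing on $[0,1]$, and

$$
\frac1{\chi(t)}=\frac1t+\frac1{4-t}.
$$

Let $\lambda=\chi^n(1)$, where $\chi^n$ is the $n$-th iterate. The identity gives $\lambda\le4/n\le\xi/d$. It also shows that $1/\chi^i(1/d)-1/\chi^i(1)$ is nonincreasing in $i$, and so is at most $d$. Hence $\chi^n(1/d)\ge\lambda/(1+d\lambda)\ge(1-\xi)\lambda$.

For each block $B$, create a *block group* whose parents are the last groups in the chains of its elements. Its inflow is at most $\lambda\,\mathrm{cov}(B)$. If $B$ is completely covered, its inflow is at least $1-e^{-(1-\xi)\lambda}\ge(1-2\xi)\lambda$.

Give block group $B$ size $W\Pr(B)$, where $W$ is polynomially bounded, makes all these sizes integers, and satisfies $m\le\xi W\lambda$. All other groups have size 1, so together they contribute at most $\xi W\lambda$ to any spread. The budget is $b=k+1/2$.

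(2) *The case $\nu_0<1$.* Give each block group cost $1/(2m)$ and a rational initial ratio in $[\bar\beta\lambda,(\bar\beta+\xi)\lambda]$. Give element and stage groups cost $b$ and initial ratio 0. For small $\xi$, every block group has ceiling at most $\lambda$. Hence $\hat\sigma(S)\le(1+\xi)W\lambda$ for every $S$.

In a yes-instance, seed the $k$ sets of Lemma 4(a) and all blocks outside the covered collection. This set is feasible, so

$$
\mathrm{OPT}\ge(\nu_\beta-2\xi)\,W\lambda. \tag{11}
$$

In particular, $\nu\ge(\nu_\beta-2\xi)/(1+\xi)\ge\nu_0$ for small $\xi$.

In a no-instance, a feasible $S$ contains at most $k$ set groups. Its element and stage groups do not affect $\sigma^+(S)$. By Lemmas 1 and 4(b),

$$
\sigma(S)\le\big(\xi+\mathbb E_B\max\{\bar\beta+\xi,\mathrm{cov}(B)\}\big)W\lambda\le(\bar\beta+3\xi)\,W\lambda. \tag{12}
$$

(3) *The case $\nu_0=1$.* Give each group other than the set groups cost $b$ and initial ratio $a_j=\phi_j(a)$. Then $a=\kappa$. By Corollary 1, $\sigma$ is monotone and submodular, and $\nu=1$.

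In a yes-instance, the $k$ sets cover all blocks, so (11) holds. In a no-instance, the final bound of (12) holds for seed sets consisting of set groups. Any other feasible set is a singleton that reaches only one block, whose ceiling is at most $\lambda$. Its spread is at most $2\xi W\lambda$, so the same bound holds.

(4) *The gap.* As $\xi\to0$, the quotient $(\bar\beta+3\xi)/(\nu_\beta-2\xi)$ tends to $\Gamma(\nu_\beta)$. Fix $\xi$ so that it is below $\Gamma(\nu_0)+\varepsilon/2$.

Suppose an algorithm as in the statement exists. On a yes-instance, its spread is at most OPT and has mean at least $(\Gamma(\nu_0)+\varepsilon)\mathrm{OPT}$. With probability at least $\varepsilon/2$, it is therefore at least $(\Gamma(\nu_0)+\varepsilon/2)\mathrm{OPT}$. By (11), this exceeds the bound in (12) by a constant factor. On a no-instance, no feasible set exceeds that bound. The graph has constant depth, so the spread can be computed exactly in polynomial time. A constant number of runs thus decides an NP-hard problem with one-sided error. ∎

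Since $\Gamma(\nu_0)\to1/2$ as $\nu_0\to0$, the dependence on $\nu$ in Theorem 3 cannot be replaced by any constant above $1/2$, unless NP = RP.

## 6 Conclusion

We have shown that $\Gamma(\nu)$ is the approximation threshold of budgeted group-level influence maximization on acyclic graphs of efficiency at least $\nu$, assuming NP $\ne$ RP. It replaces the ratio $1-1/\sqrt e$ stated in [19], exceeds $1/2$ at every efficiency, and meets the classical ratio $1-1/e$ on monotone instances.

The contribution is theoretical, since the running time of CLIMB has exponent $O(1/\varepsilon^4)$ for general costs. We leave open a running time polynomial in $1/\varepsilon$, an extension to graphs with cycles, and the exact threshold in terms of $a_{\min}/a_{\max}$ alone.
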